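\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of the Gradient Flow for Stochastic Inverse Problems\\ With Smooth Forward Maps and Arbitrary Continuous Data}
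\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic inverse problem asks for a parameter distribution whose push-forward matches a measured distribution. Li, Wang and Yang proposed to solve it by the Wasserstein gradient flow of the Kullback--Leibler misfit. For a linear under-determined map, they identified two marginals of the equilibrium, assuming that there is one. In this paper, we prove convergence for every smooth proper forward map and every continuous data density. Critical points are allowed, and no convexity, analyticity or functional inequality is assumed. The result covers weak solutions, and also minimizing movements, which exist whenever the initial distribution has a finite second moment and a bounded data density ratio. Almost every particle travels a finite distance, even though the Wasserstein length of the flow can be infinite. For linear maps we identify the whole limit. Under an isoperimetric inequality we obtain a sharp error bound, which is the same for all $f$-divergences.
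\end{abstract}

\section{Introduction}
This paper concerns the long-time behavior of gradient descent for inverse problems with a random unknown. The question is:
\begin{center}
\emph{When the data do not determine the parameter distribution,\\ does the gradient flow still settle on one, and on which?}
\end{center}

In the deterministic setting, one is given $\G:\R^m\to\R^n$ with $n\le m$, and descends $\frac12|\G(u)-y^*|^2$. If $\G=\A$ is a matrix of full row rank, the answer is classical. The trajectory converges, its limit fits the data, and its component in $\ker\A$ never moves.

In the stochastic setting of Li, Wang and Yang~\cite{LWY}, the data form a probability density $\rho_y^*$, and one descends
\begin{equation}\label{eq:E}
E(\rho_u)=D(\G_\sharp\rho_u,\rho_y^*)
\end{equation}
in the Wasserstein metric $W_2$. When $D$ is the Kullback--Leibler (KL) divergence, the flow reads
\begin{equation}\label{eq:GF}
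\partial_t\rho_u=\nabla_u\cdot\Big(\rho_u\nabla_u\log\frac{\rho_y}{\rho_y^*}(\G(u))\Big),\qquad \rho_y=\G_\sharp\rho_u .
\end{equation}
Theorem 4.2 of~\cite{LWY} treats $\G=\A$. It states that \emph{if} the flow from $\rho_u^0$ has an equilibrium $\rho_u^\infty$, then $\A_\sharp\rho_u^\infty=\rho_y^*$, and the marginal of $\rho_u^\infty$ on $\ker\A$ is that of $\rho_u^0$. This leaves open the existence of the limit, its joint law, and the nonlinear case. The difficulty is that $E$ does not see motion along the level sets of $\G$. The data can therefore converge without forcing the parameters to do so.

Our contributions are the following.
\begin{itemize}
\item[1.] We prove that the limit exists for every smooth proper $\G$ and every continuous $\rho_y^*$, and more generally under the local Assumption~\ref{as}. We determine its push-forward, extend the conserved marginal to nonlinear maps, and bound the parameter error by the data misfit (Theorem~\ref{thm:main}).
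\item[2.] For linear maps and arbitrary smooth positive data, we identify the joint law of the limit and obtain convergence in total variation (Theorem~\ref{thm:lin}).
\item[3.] When $\nabla\G$ is uniformly nondegenerate, we bound the mean distance travelled by a particle in terms of the isoperimetric profile of the data. The bound holds for all $f$-divergences and is attained (Theorem~\ref{thm:iso}).
\end{itemize}

Section~\ref{sec:compare} relates these results to earlier work. Section~\ref{sec:GF} fixes the notions of solution, and Section~\ref{sec:theory} contains the theorems and their proofs. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:conclude} concludes.

\section{Comparisons with Other Results}\label{sec:compare}
Three lines of research are close to our problem. We review each and point out the differences.

\subsection{Stochastic Inverse Problems}
The closest sequel to~\cite{LWY} is by Li, Oprea, Wang and Yang~\cite{LOWY1}. They describe the equilibria for nonlinear maps, where $\rho_y/\rho_y^*$ is constant on connected components. They also obtain exponential decay of the misfit under a convexity condition on the data. Their paper~\cite{LOWY2} characterizes the minimizers of the static problems. We show that the parameter distribution actually reaches an equilibrium, in a setting where the misfit need not decay at any prescribed rate.

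\subsection{Functional Inequalities and Flow Maps}
The usual way to prove that a gradient flow converges is to bound its length. Otto and Villani~\cite{OV} did so with a logarithmic Sobolev inequality, and \L ojasiewicz inequalities extend the method~\cite{BB,HM}. This cannot work in our generality, because the $W_2$ length may be infinite (Section~\ref{sec:infinite}).

For $\G=\mathrm{id}$, the limit of the particle flow is the transport map studied by Kim and Milman~\cite{KM}. It is usually constructed from Hessian bounds along the flow~\cite{KM,MS}; see~\cite{Cont} for rough coefficients on finite time intervals. Theorem~\ref{thm:lin} constructs it for every smooth positive target.

\subsection{Diffusions with Measurable Coefficients}
Conditioning on $\G(u)$ turns~\eqref{eq:GF} into a diffusion equation for $\rho_y$, as in coarse graining~\cite{LL}. Its coefficients are unknown and depend on time. The full system resembles cross-diffusion with unequal mobilities, whose existence theory is delicate~\cite{DHJ,Elbar}. For this reason we also treat minimizing movements.

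Our key estimate says that local oscillations of $\rho_y/\rho_y^*$ are summable in time. It is modeled on the summability of differences of transition probabilities for positive recurrent Markov chains, which is proved by coupling~\cite{Pitman}. We obtain a time-dependent version from Moser's Harnack inequality~\cite{Moser} and a Perron-type replacement. We also borrow an $L^1$ estimate of Boccardo and Gallou\"et~\cite{BG} and the level-set argument of Talenti~\cite{Talenti}.

\section{Gradient Flow Formulation and Particle Representation}\label{sec:GF}
We abbreviate $\pi=\rho_y^*$, use the same symbol for a density and its measure, and write $\G_\sharp\rho_u(t)=h_t\pi$. The following is assumed throughout.

\begin{assumption}\label{as}
The map $\G$ is $C^2$, and there is an open set $\cO\subset\R^n$ with $\pi(\cO)=1$ with this property. For every compact $K\subset\cO$, the function $\log\pi$ is bounded on $K$, and there are $0<\lambda_K\le\Lambda_K$ with
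\[
\lambda_K\Id\le\nabla\G\,\nabla\G^\top\le\Lambda_K\Id\quad\text{on }\G^{-1}(K).
\]
\end{assumption}

\subsection{Particles and the Data Equation}
Let $\rho_u(t)$, $t\ge0$, be a narrowly continuous curve of probability measures with $\G_\sharp\rho_u(t)=h_t\pi$ and
\begin{equation}\label{eq:CE}
\partial_t\rho_u+\nabla_u\cdot(\rho_uv)=0,\qquad\int_0^T\!\!\int|v|^2\rho_u<\infty\quad\text{for all }T.
\end{equation}
By the superposition principle~\cite[Thm.~8.2.1]{AGS}, there is a process $U_t\sim\rho_u(t)$ whose paths are locally absolutely continuous and solve $\dot U_t=v(t,U_t)$. We fix any such process and set
\[
\ell_T=\int_T^\infty|\dot U_t|\,\rd t .
\]
Let $\langle\cdot\rangle$ denote the conditional expectation under $\rd t\otimes\rho_u(t)$ given $(t,\G(u))=(t,y)$. Define the flux $J=h\langle\nabla\G\,v\rangle$ and the speed density $S=h\langle|v|\rangle$. Differentiating test functions along $\G(U_t)$ gives
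\begin{equation}\label{eq:flux}
\pi\,\partial_th+\nabla\cdot(\pi J)=0\quad\text{in }(0,\infty)\times\cO .
\end{equation}

We call $\eta\in C^2(\R)$ an \emph{entropy} if it is convex and $\eta',\eta''$ are bounded. Suppose that $h$, $\nabla h$ and $J$ belong to $L^2_{\rm loc}([0,\infty)\times\cO)$. Mollifying~\eqref{eq:flux} in time gives the usual chain rule
\begin{equation}\label{eq:chain}
\Big[\int\chi\,\eta(h)\,\pi\Big]_s^t=\int_s^t\!\!\int J\cdot\nabla\big(\chi\,\eta'(h)\big)\,\pi,\qquad\chi\in C_c^\infty(\cO),
\end{equation}
together with the continuity of $t\mapsto h_t$ in $L^2_{\rm loc}(\cO)$. Since $\int h_t\pi=1$, this map is then continuous in $L^1(\pi)$.

\subsection{Weak Solutions}
Let $D(h\pi,\pi)=\int f(h)\pi$, where $f\in C^2(0,\infty)$ and $f''>0$. Put $a(r)=rf''(r)$, so that $a\equiv1$ for KL. The velocity of the gradient flow is
\begin{equation}\label{eq:v}
v(t,u)=-\nabla\G(u)^\top\big(f''(h_t)\nabla h_t\big)(\G(u)).
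\end{equation}
Then $J=-\B\nabla h$, where $\B=a(h)\langle\nabla\G\nabla\G^\top\rangle$ on $\{h>0\}$ and $\B=\Id$ on $\{h=0\}$. Equation~\eqref{eq:flux} becomes
\begin{equation}\label{eq:data}
\pi\,\partial_th=\nabla\cdot(\pi\B\nabla h).
\end{equation}

\begin{definition}[Weak solution]
A curve as above is a weak solution if $h$, $\nabla h$ and $a(h)\nabla h$ lie in $L^2_{\rm loc}([0,\infty)\times\cO)$, if \eqref{eq:CE} holds with the velocity~\eqref{eq:v}, and if for all entropies $\eta$ and all $0\le s<t$,
\begin{equation}\label{eq:ent}
\int\eta(h_t)\pi+\int_s^t\!\!\int_\cO\eta''(h)\,\B\nabla h\cdot\nabla h\;\pi\le\int\eta(h_s)\pi .
\end{equation}
\end{definition}

\begin{remark}\label{rem:auto}
Inequality~\eqref{eq:ent} serves as the boundary condition on $\partial\cO$ and at infinity. It is automatic if $\cO=\R^n$ and $|\nabla\G|\le C(1+|\G|)$. Indeed, use~\eqref{eq:chain} with $\chi(\cdot/k)$, where $0\le\chi\le1$ and $\chi=1$ on the unit ball. The term containing $\nabla\chi$ is at most $C\int_s^t\int_{|\G|\ge k}|v|\rho_u$, which tends to $0$.
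\end{remark}

\subsection{Minimizing Movements}
The second notion is the variational one of~\cite{JKO,AGS}.

\begin{definition}[Minimizing movement]\label{def:mm}
Let $D$ be KL, let $\rho_u^0\in\mathcal P_2(\R^m)$, and assume $\G_\sharp\rho_u^0\le M\pi$ for some $M$. For $\tau>0$, start from $\rho^0=\rho_u^0$ and choose
\[
\rho^k\in\operatorname*{arg\,min}_\rho\Big\{E(\rho)+\frac1{2\tau}W_2^2(\rho,\rho^{k-1})\Big\}.
\]
A minimizing movement is a curve such that, along some sequence $\tau\to0$, we have $\rho^{\lceil t/\tau\rceil}\to\rho_u(t)$ narrowly for every $t$.
\end{definition}

Such curves always exist. The minimizers exist because $E\ge0$ is narrowly lower semicontinuous and closed $W_2$ balls are narrowly compact. The bound
\begin{equation}\label{eq:energy}
\sum_kW_2^2(\rho^k,\rho^{k-1})\le2\tau E(\rho_u^0)
\end{equation}
then yields a continuous limit curve by the Arzel\`a--Ascoli argument~\cite[Prop.~3.3.1]{AGS}. The two notions share all the structure that we need.

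\begin{proposition}\label{prop:structure}
Let $D$ be KL, and let $\rho_u(t)$ be a weak solution or a minimizing movement. Then \eqref{eq:CE} holds with a velocity $v(t,u)$ in the row space of $\nabla\G(u)$, and $h,\nabla h\in L^2_{\rm loc}([0,\infty)\times\cO)$. Moreover, \eqref{eq:data} and \eqref{eq:ent} hold with a measurable symmetric matrix field $\B$, and for every compact $K\subset\cO$,
\begin{equation}\label{eq:ell}
c_K^{-1}\Id\le\B\le c_K\Id,\qquad S\le c_K|\nabla h|\qquad\text{a.e. on }(0,\infty)\times K .
\end{equation}
The constant $c_K$ depends only on $\G$, $\cO$ and $K$.
\end{proposition}

For weak solutions this follows directly from Assumption~\ref{as}. The proof for minimizing movements is in Appendix~\ref{app}.

\section{Convergence Results for Nonlinear Push-Forward Operators}\label{sec:theory}
We begin with the deterministic problem, which suggests the right Lyapunov function, and then pass to the stochastic one.

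\subsection{Under-Determined Scenario}
As in~\cite{LWY}, this scenario includes the fully determined case $n=m$.

\subsubsection{Deterministic Case}
The following estimate is classical; compare~\cite{Polyak}.

\begin{proposition}\label{prop:det}
If $\nabla\G\nabla\G^\top\ge\sigma^2\Id$ with $\sigma>0$, and $\dot u=-\nabla\G^\top(\G(u)-y^*)$, then
\[
\int_T^\infty|\dot u|\,\rd t\le\sigma^{-1}|\G(u(T))-y^*| .
\]
\end{proposition}
\begin{proof}
Let $r=\G(u)-y^*$. As long as $r\neq0$, we have $\frac{\rd}{\rd t}|r|=-|\nabla\G^\top r|^2/|r|\le-\sigma|\dot u|$.
\end{proof}

The proof uses the unsquared residual, which is homogeneous of degree one. Without nondegeneracy, convergence can fail: a bounded gradient trajectory of a smooth function may spiral forever~\cite{PdM}.

\subsubsection{Stochastic Case}
We measure the residual by $\delta(t)=\int|h_t-1|\pi=\|\rho_y(t)-\rho_y^*\|_{L^1}$.

\begin{theorem}\label{thm:main}
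Let Assumption~\ref{as} hold, let $D$ be KL, and let $\rho_u(t)$ be a weak solution or a minimizing movement. Then $\ell_0<\infty$ almost surely. In particular, $\rho_u(t)$ converges narrowly to a probability measure $\rho_u^\infty$. Furthermore:
\begin{itemize}
\item[(a)] We have $\G_\sharp\rho_u^\infty=h_\infty\rho_y^*$, where $h_\infty$ is constant on each component of $\cO$, and $h_t\to h_\infty$ in $L^1(\pi)$ and locally uniformly on $\cO$. If $\cO$ is connected, then $\G_\sharp\rho_u^\infty=\rho_y^*$.
\item[(b)] For every $C^1$ map $\tilde\G$ on $\R^m$ with $\nabla\tilde\G\,\nabla\G^\top=0$, we have $\tilde\G_\sharp\rho_u^\infty=\tilde\G_\sharp\rho_u^0$.
\item[(c)] For every compact $K\subset\cO$ there is a constant $C_K$, independent of the solution, such that
\[
\E\min(\ell_T,1)\le\rho_y^*(\R^n\setminus K)+C_K\,\delta(T)\qquad\text{for all }T\ge0 .
\]
\end{itemize}
\end{theorem}

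Take $\G=\A$, let $\cO$ be connected, and let $\tilde\G$ be the projection onto $\ker\A$. Parts (a) and (b) then give the two marginals of~\cite[Thm.~4.2]{LWY}, and the equilibrium is no longer a hypothesis. Optimizing over $K$ in (c) bounds the remaining motion by a fixed function of $\delta(T)$ that tends to $0$ with $\delta(T)$.

\begin{corollary}\label{cor:sard}
Let $\G$ be $C^\infty$ and proper, and let $\rho_y^*$ be any continuous density. Then Theorem~\ref{thm:main} applies, with $\cO$ the set of regular values of $\G$ at which $\rho_y^*>0$.
\end{corollary}
\begin{proof}
The critical values form a closed set by properness and a null set by Sard's theorem. Thus $\cO$ is open and $\pi(\cO)=1$. The bounds in Assumption~\ref{as} follow from the compactness of $K$ and $\G^{-1}(K)$.
\end{proof}

To prove the theorem, we replace the unsquared residual by the Gini index of the density ratio. Set
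\[
\Psi_t(c)=\int(h_t-c)_+\pi,\qquad Q(t)=\iint\big(h_t(y)-h_t(y')\big)_+\pi(\rd y)\pi(\rd y')=\int\Psi_t(h_t)\,\pi .
\]
The triangle and Jensen inequalities give $Q\le\delta\le2Q$. Every convex Lipschitz function is a uniform limit of entropies, so~\eqref{eq:ent} implies that
\begin{equation}\label{eq:order}
t\mapsto\int\eta(h_t)\pi\quad\text{is nonincreasing for every convex Lipschitz }\eta .
\end{equation}
In particular, $\delta(t)$ and $\Psi_t(c)$ are nonincreasing in $t$.

Let $N$ be an open ball with $\overline N\subset\cO$, and let $\theta N$ denote its concentric dilate. We use the parabolic Harnack inequality, due to Moser~\cite{Moser} and, with a weight in front of $\partial_t$, to Chiarenza and Serapioni~\cite{CS}. Under~\eqref{eq:ell}, weak solutions of~\eqref{eq:data} are continuous inside their domain, and every nonnegative solution $P$ on $(s,s+5)\times N$ satisfies
\begin{equation}\label{eq:harnack}
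\inf_{\frac12N}P(s+4,\cdot)\ge\gamma\sup_{[s+1,s+3]\times\frac12N}P .
\end{equation}
Here $\gamma>0$ depends only on $N$ and on the bounds for $\log\pi$ and $\B$ on $N$.

The first lemma shows that an oscillation of $h$ in one ball forces a proportional drop of $Q$.

\begin{lemma}\label{lem:osc}
For every $s>0$,
\[
Q(s)-Q(s+4)\ge\frac{\gamma\,\pi(\frac12N)^2}{16}\osc_{[s+1,s+3]\times\frac12N}h .
\]
\end{lemma}
\begin{proof}
Put $t=s+4$, and let $\overline h$ and $\underline h$ be the supremum and infimum of $h$ on $[s+1,s+3]\times\frac12N$. We first claim that for every $c\in\R$,
\begin{equation}\label{eq:level}
\begin{aligned}
\Psi_s(c)-\Psi_t(c)&\ge\gamma\,(\overline h-c)\,\pi\big(\tfrac12N\cap\{h_t\le c\}\big),\\
\Psi_s(c)-\Psi_t(c)&\ge\gamma\,(c-\underline h)\,\pi\big(\tfrac12N\cap\{h_t\ge c\}\big).
\end{aligned}
\end{equation}

Fix $\eps>0$. Since $h$ is continuous on $[s,s+5]\times\overline N$, there is a smooth $g$ with $(h-c)_+\le g\le(h-c)_++\eps/2$ on that set. Let $P$ be the variational solution of~\eqref{eq:data} on $(s,s+5)\times N$, with the same $\B$, such that $P(s)=g(s)$ and $P-g\in L^2H^1_0(N)$. The weak maximum principle gives $P\ge0$ and $P\ge h-c$.

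We apply~\eqref{eq:harnack} to $P$, and to the nonnegative solution $P-(h-c)$, which is at least $c-h$. At time $t$, on $\frac12N$, this yields
\begin{equation}\label{eq:gap}
P-(h-c)_+\ge\begin{cases}\gamma(\overline h-c)&\text{where }h_t\le c,\\ \gamma(c-\underline h)&\text{where }h_t\ge c.\end{cases}
\end{equation}

Next we bound the same gap from above. Choose entropies $\eta$ and $\zeta$ with
\[
(r-c)_+\le\eta(r)\le(r-c)_++\eps,\qquad\zeta=0\text{ on }(-\infty,\eps],\qquad0\le\zeta'\le1,\qquad\zeta(r)\ge r-2\eps .
\]
Let $q=P-\eta(h)$. Since $q\le P-g+\eps/2$, we have $\zeta(q)=0$ at time $s$, and both $\zeta'(q)$ and $\eta'(h)\zeta'(q)$ lie in $L^2H^1_0(N)$. By uniform continuity of $g$ and $h$, the latter remains true when $P$ and $h$ are mollified in time at a small scale. We may therefore test the equation for $P$ with $\zeta'(q)$, test that for $h$ with $\eta'(h)\zeta'(q)$, and subtract. Using~\eqref{eq:ent}, we obtain
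\begin{align*}
\int_N\zeta(q_t)\pi&=\int_s^t\!\!\int_N\big[\zeta'(q)\,\eta''(h)\,\B\nabla h\cdot\nabla h-\zeta''(q)\,\B\nabla q\cdot\nabla q\big]\pi\\
&\le\int\eta(h_s)\pi-\int\eta(h_t)\pi\le\Psi_s(c)-\Psi_t(c)+\eps .
\end{align*}
Now $\zeta(q)\ge0$ and $\zeta(q)\ge P-(h-c)_+-3\eps$. Inserting~\eqref{eq:gap} and letting $\eps\to0$ proves~\eqref{eq:level}.

It remains to average over $c$. The function $\Psi_s$ is convex and Lipschitz, so~\eqref{eq:order} gives $Q(s)\ge\int\Psi_s(h_t)\pi$. Hence
\[
Q(s)-Q(t)\ge\int(\Psi_s-\Psi_t)\big(h_t(y')\big)\,\pi(\rd y'),
\]
and the integrand is nonnegative. Let $c_0=(\overline h+\underline h)/2$. Suppose first that $H=\frac12N\cap\{h_t\le c_0\}$ carries at least half of $\pi(\frac12N)$. The first line of~\eqref{eq:level}, with $c=h_t(y')$ and $y'\in H$, gives
\[
Q(s)-Q(t)\ge\frac\gamma2(\overline h-\underline h)\iint_{H\times H}\mathbf 1_{\{h_t(y)\le h_t(y')\}}\,\pi(\rd y)\pi(\rd y')\ge\frac\gamma4(\overline h-\underline h)\,\pi(H)^2,
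\]
where the last step uses the symmetry in $y$ and $y'$. Otherwise, we argue in the same way with $\frac12N\cap\{h_t\ge c_0\}$ and the second line of~\eqref{eq:level}.
\end{proof}

Because this bound is linear in the oscillation, it makes $\nabla h$ integrable over all times. The energy dissipation alone would give only square integrability.

\begin{lemma}\label{lem:sum}
For every compact $K\subset\cO$ there is $C$, independent of the solution, such that
\[
\int_T^\infty\!\!\int_K|\nabla h|\,\rd y\,\rd t\le C\,\delta(T)\qquad\text{for all }T\ge0 .
\]
\end{lemma}
\begin{proof}
By a finite covering, it suffices to integrate over $\frac14N$. Write $\delta=\delta(T)$. If $\delta=0$, then $h_t=1$ for all $t\ge T$, so assume $\delta>0$. Since $0\le Q(t)\le\delta$ for $t\ge T$, summing Lemma~\ref{lem:osc} over $s=T+k$ gives
\begin{equation}\label{eq:oscsum}
\sum_{k\ge1}\ \osc_{[T+k+1,T+k+3]\times\frac12N}h\le C\delta .
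\end{equation}
Caccioppoli's inequality bounds the $L^2$ norm of $\nabla h$ on $[T+k+2,T+k+3]\times\frac14N$ by a constant times the $k$th term. This settles the times $t\ge T+3$.

For $X=\int_T^{T+3}\int_N|\nabla h|$, which is finite, we follow~\cite{BG}. Put $\varphi=\delta+|h-1|$. Take the entropy with $\eta(1)=\eta'(1)=0$ and $\eta''(r)=\delta^{1/n}(\delta+|r-1|)^{-1-1/n}$. It satisfies $0\le\eta(r)\le n|r-1|$, so~\eqref{eq:ent} gives
\[
\int_T^{T+3}\!\!\int_N|\nabla h|^2\varphi^{-1-1/n}\le C\delta^{1-1/n}.
\]
At each time $\|\varphi\|_{L^1(N)}\le C\delta$, and the H\"older and Sobolev inequalities give
\[
\int_N\varphi^{1+1/n}\le\|\varphi\|_{L^1(N)}^{1/n}\|\varphi\|_{L^{n/(n-1)}(N)}\le C\delta^{1/n}\Big(\delta+\int_N|\nabla h|\Big).
\]
By Cauchy--Schwarz, $X^2\le C\delta(\delta+X)$, and therefore $X\le C\delta$.
\end{proof}

With these two lemmas, we can trap a particle once it is found over a compact set at a late time.

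\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K\subset\cO$ be compact, and choose $r>0$ so that its closed $r$-neighborhood $K'$ lies in $\cO$. Define
\[
\ell_T'=\int_T^\infty|\dot U_t|\,\mathbf 1_{K'}(\G(U_t))\,\rd t .
\]
By~\eqref{eq:ell} and Lemma~\ref{lem:sum}, $\E\ell'_T=\int_T^\infty\int_{K'}S\pi\le C\delta(T)$. As the tail of a convergent integral, $\E\ell_T'$ also tends to $0$ when $T\to\infty$.

Let $r'=\min(1,r/\sqrt{\Lambda_{K'}})$. If $\G(U_T)\in K$ and $\ell'_T<r'$, the path $\G(U_t)$ covers a distance less than $r$ inside $K'$ after time $T$. It then never leaves $K'$, and $\ell_T=\ell'_T$. Consequently,
\begin{equation}\label{eq:trap}
\E\min(\ell_T,1)\le\int_{K^c}h_T\,\pi+\frac{\E\ell'_T}{r'} .
\end{equation}
The first term is at most $\pi(K^c)+\delta(T)$, which proves (c).

The first term is also at most $c\,\pi(K^c)+\Psi_0(c)$ for every $c>0$. Choosing first $c$ and then $K$ large makes it small uniformly in $T$. Thus~\eqref{eq:trap} shows that $\E\min(\ell_T,1)\to0$. The paths have finite length on bounded time intervals, so $\ell_0=\infty$ implies $\ell_T=\infty$ for all $T$. Hence $\ell_0<\infty$ almost surely, and $U_t$ converges almost surely to some $U_\infty$. We let $\rho_u^\infty$ be its law.

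By~\eqref{eq:oscsum}, the oscillation of $h_t$ on each ball $\frac12N$ tends to $0$. Since $h_t\pi$ converges narrowly, $h_t$ converges uniformly on that ball to a constant. This defines a locally constant $h_\infty$ on $\cO$. The bound $\Psi_t\le\Psi_0$ makes the $h_t$ uniformly integrable, so the convergence also holds in $L^1(\pi)$. In particular $\int h_\infty\pi=1$, and (a) follows.

Finally, $v$ lies in the row space of $\nabla\G$, so $\frac{\rd}{\rd t}\tilde\G(U_t)=\nabla\tilde\G\,v=0$. This proves (b).
\end{proof}

\subsection{Linear Push-Forward Operators}
Two marginals do not determine a joint law. In the linear case, the summability in~\eqref{eq:oscsum} lets us identify the whole limit. Here $\cO=\R^n$ and $\A^\dagger=\A^\top(\A\A^\top)^{-1}$.

\begin{theorem}\label{thm:lin}
Let $\G=\A$ have full row rank. Let $\rho_y^*$ and $\rho_y^0=\A_\sharp\rho_u^0$ be smooth positive densities with $\mathrm{KL}(\rho_y^0|\rho_y^*)<\infty$. Then~\eqref{eq:GF} has exactly one weak solution starting from $\rho_u^0$, and:
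\begin{itemize}
\item There is a smooth diffeomorphism $X_\infty$ between open subsets of $\R^n$ of full measure, depending only on $\A$, $\rho_y^0$ and $\rho_y^*$, such that
\[
\rho_u^\infty=\Xi_\sharp\rho_u^0,\qquad\Xi(u)=\A^\dagger X_\infty(\A u)+(\Id-\A^\dagger\A)u .
\]
\item If $\rho_u^0$ has a density, then $\rho_u(t)\to\rho_u^\infty$ in total variation.
\end{itemize}
\end{theorem}

Thus the whole conditional law of the kernel component is conserved. The law initially attached to the data value $y$ ends up attached to $X_\infty(y)$.

\begin{proof}
Now $\B=\A\A^\top$ is constant. We solve~\eqref{eq:data} on increasing balls, with no-flux boundary conditions and initial value $h_0$. Mass is conserved. With $f(r)=r\log r-r+1\ge0$, both $\int f(h_t)\pi$ and $\int_0^\infty\!\int h^{-1}\B\nabla h\cdot\nabla h\,\pi$ are bounded by $\mathrm{KL}(\rho_y^0|\rho_y^*)$. By interior regularity, a subsequence converges locally smoothly on $[0,\infty)\times\R^n$ to a solution $h$ with the same bounds. It has mass one by uniform integrability, and it is positive by the strong maximum principle.

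The field $b=-\B\nabla\log h$ is smooth and square integrable against $h\pi\,\rd t$. By superposition and uniqueness for ODEs, its flow $X_t(y)$ is global for almost every $y$ and pushes $\rho_y^0$ to $h_t\pi$. Set
\[
\Xi_t(u)=\A^\dagger X_t(\A u)+(\Id-\A^\dagger\A)u .
\]
Since $\A^\dagger\B=\A^\top$, this is the flow of~\eqref{eq:v}. By Remark~\ref{rem:auto}, $(\Xi_t)_\sharp\rho_u^0$ is a weak solution.

If $\hat h$ is the density ratio of another weak solution, then $h-\hat h$ solves~\eqref{eq:data} with zero initial value. The cutoff argument of Remark~\ref{rem:auto}, with $\eta(r)=\sqrt{1+r^2}-1$, gives $\hat h=h$. The velocities then agree, and so do the solutions, again by superposition.

By Theorem~\ref{thm:main}(a), $h_t\to1$ locally uniformly. Interior estimates bound every spatial derivative of $h$ by its oscillation on a larger cylinder. Hence~\eqref{eq:oscsum} gives
\begin{equation}\label{eq:Ck}
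\int_0^\infty\|b_t\|_{C^k(K)}\,\rd t<\infty\qquad\text{for every $k$ and every ball $K$}.
\end{equation}
Let $\Omega$ be the set of points whose trajectory is global and bounded. It has full measure by Theorem~\ref{thm:main}. Suppose that $|X_t(y)|\le R$ for all $t$, and choose $t_0$ with $\int_{t_0}^\infty\sup_{|z|\le R+2}|b_t(z)|\,\rd t<1$. Trajectories starting near $y$ have norm below $R+1$ up to time $t_0$, and below $R+2$ afterwards. So $\Omega$ is open, and trajectories are locally uniformly bounded on it.

Gronwall's lemma and~\eqref{eq:Ck} now show that $X_t$ converges in $C^\infty_{\rm loc}(\Omega)$ to a map $X_\infty$. They also give $|X_\infty(y)-X_\infty(y')|\ge c_R|y-y'|$, with $c_R>0$, whenever both trajectories are bounded by $R$. Thus $X_\infty$ is a diffeomorphism onto an open set. This set has full measure because $(X_\infty)_\sharp\rho_y^0=\rho_y^*$.

It follows that $\Xi_t\to\Xi$ in $C^1_{\rm loc}(\A^{-1}\Omega)$, and all these maps are diffeomorphisms onto their images. By the change of variables formula, the push-forwards of any density in $C_c(\A^{-1}\Omega)$ converge in $L^1$. Such densities are dense and push-forward contracts $L^1$, which proves the last claim.
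\end{proof}

\begin{remark}
For $\A$ of full column rank, the over-determined flow of~\cite[Thm.~4.6]{LWY} is~\eqref{eq:GF} with $\G=\mathrm{id}$ and data proportional to $\rho_y^*(\A u)$. If this function is smooth, positive and integrable, Theorem~\ref{thm:lin} applies to that reduced problem. The flow then reaches the conditional distribution identified in~\cite{LOWY1}, with no convexity assumption.
\end{remark}

\subsection{Setting Data Discrepancy $D$ to be an $f$-Divergence}
We now look for the exact counterpart of Proposition~\ref{prop:det}. Let $\cI$ be positive and continuous on $(0,1)$, and set $\cI(0)=\cI(1)=0$. Suppose that
\begin{equation}\label{eq:iso}
\int_\cO|\nabla g|\,\pi\ge\int_\R\cI\big(\pi\{g>c\}\big)\,\rd c\qquad\text{for all }g\in W^{1,1}_{\rm loc}(\cO).
\end{equation}
This is the coarea form of the statement that sets of measure $z$ have perimeter at least $\cI(z)$. We record the misfit by the Lorenz curve
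\[
\cL_t(z)=\sup\{\rho_y(t)(H):\pi(H)=z\}=\int_0^\infty\min(F_t(c),z)\,\rd c,\qquad F_t(c)=\pi\{h_t>c\}.
\]

\begin{theorem}\label{thm:iso}
Assume~\eqref{eq:iso}, and assume $\nabla\G\nabla\G^\top\ge\sigma^2\Id$ on $\G^{-1}(\cO)$ with $\sigma>0$. For every $f$ as in Section~\ref{sec:GF}, every weak solution satisfies
\begin{equation}\label{eq:sharp}
\E\,\ell_T\le\frac1\sigma\int_0^1\frac{\cL_T(z)-z}{\cI(z)}\,\rd z .
\end{equation}
If the right-hand side is finite, then $\rho_u(t)$ converges to some $\rho_u^\infty$ with $\G_\sharp\rho_u^\infty=\rho_y^*$, and the same quantity bounds $W_1(\rho_u(T),\rho_u^\infty)$.
\end{theorem}

Equality is attained for every linear map; see Section~\ref{sec:gauss}.

\begin{proof}
We use a weighted Gini index. Let $w\in C_c(0,1)$ satisfy $0\le w\le1/\cI$, and put
\[
\Phi(x)=\int_0^1\big(\min(x,z)-xz\big)w(z)\,\rd z .
\]
Then $\Phi\ge0$, $\Phi''=-w$, $\Phi(0)=\Phi(1)=0$, and $\int_\R\Phi(F_T)\,\rd c=\int_0^1(\cL_T(z)-z)w(z)\,\rd z$.

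Let $\phi_\eps$ be an even, compactly supported mollifier, and let $F_t^\eps=\phi_\eps*F_t$. Define $\eta_s$, up to a constant, by $\eta_s'=\phi_\eps*\Phi'(F_s^\eps)$. It is an entropy, since
\[
\eta_s''=\phi_\eps*\big(w(F_s^\eps)\,|\partial_cF_s^\eps|\big).
\]
For $s<t$, the concavity of $\Phi$, Fubini's theorem and~\eqref{eq:ent} give
\begin{align*}
\int\big[\Phi(F^\eps_t)-\Phi(F^\eps_s)\big]\rd c&\le\int\Phi'(F^\eps_s)(F^\eps_t-F^\eps_s)\,\rd c\\
&=\int\big[\eta_s(h_t)-\eta_s(h_s)\big]\pi\le-\int_s^t\!\!\int\eta_s''(h)\,\B\nabla h\cdot\nabla h\,\pi .
\end{align*}
We sum over a partition of $[T,\infty)$ and let its mesh tend to $0$. Here $\eta_s''(c)$ is continuous in $s$, because $h_s$ is continuous in $L^1(\pi)$. We then let $\eps\to0$. For fixed $t$ and almost every $c$, $\eta_t''(c)$ tends to $w(F_t(c))p_t(c)$, where $p_t=-F_t'$ is the pointwise derivative. Also, $\nabla h_t=0$ almost everywhere on the preimage of a null set. Using Fatou's lemma in both limits, we get
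\begin{equation}\label{eq:weighted}
\int_0^1(\cL_T(z)-z)w(z)\,\rd z\ge\int_T^\infty\!\!\int\big(w(F_t)\,p_t\,a\big)(h)\,|\nabla h|_*^2\,\pi\,\rd t,
\end{equation}
where $|\xi|_*^2=\langle\nabla\G\nabla\G^\top\rangle\xi\cdot\xi\ge\sigma^2|\xi|^2$.

Fix $t$. For $j=1,2$, let $e_j(c)$ be the Lebesgue density of the image of $|\nabla h_t|_*^j\pi$ under $h_t$. These images are absolutely continuous by the fact on null sets just used. For almost every $t$ they are locally finite on $(0,\infty)$, by~\eqref{eq:ent} with $\eta''>0$.

Apply Cauchy--Schwarz on $\{c<h_t\le c'\}$, and apply~\eqref{eq:iso} to $h_t$ truncated at the levels $c$ and $c'$. Letting $c'\downarrow c$ gives
\[
e_1^2\le p_t\,e_2,\qquad e_1\ge\sigma\,\cI(F_t)\qquad\text{for a.e. }c>0 .
\]
The inner integral in~\eqref{eq:weighted} therefore satisfies
\[
\int w(F_t)\,a\,p_t\,e_2\,\rd c\ge\sigma\int(w\cI)(F_t)\,a\,e_1\,\rd c .
\]
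Let $w$ increase to $1/\cI$. Since $e_1=0$ almost everywhere outside $\{0<F_t<1\}$, the last integral increases to
\[
\int a\,e_1\,\rd c=\int a(h)|\nabla h|_*\,\pi\ge\int S\pi=\E|\dot U_t| ,
\]
where we used $\langle|v|\rangle^2\le\langle|v|^2\rangle$. This proves~\eqref{eq:sharp}.

If the bound is finite, then $U_t$ converges and the $W_1$ estimate follows. The argument also shows that $\int_T^\infty\!\int_0^\infty a\,\cI(F_t)\,\rd c\,\rd t<\infty$. Hence $F_t(1-F_t)\to0$ almost everywhere along a sequence of times. The tails $\int_c^\infty F_t=\Psi_t(c)$ are at most $\Psi_0(c)$, so $Q=\int F_t(1-F_t)\,\rd c\to0$ along this sequence. As $\delta\le2Q$ and $\delta$ is nonincreasing, $\delta(t)\to0$.
\end{proof}

\begin{corollary}
In Theorem~\ref{thm:iso}, let $\cI(z)=\kappa\min(z,1-z)^{1+\beta}$ with $0\le\beta<\frac12$. Whenever $\chi^2(\rho_y(T),\rho_y^*)=\int(h_T-1)^2\pi$ is finite,
\[
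W_1(\rho_u(T),\rho_u^\infty)\le\frac{4}{(1-2\beta)\,\sigma\kappa}\sqrt{\chi^2(\rho_y(T),\rho_y^*)} .
\]
\end{corollary}
\begin{proof}
Cauchy--Schwarz on $H$ and on its complement gives $(\cL_T(z)-z)^2\le\chi^2\min(z,1-z)$. Insert this into~\eqref{eq:sharp}.
\end{proof}

Log-concave data have such a profile with $\beta=0$, and data proportional to $(1+|y|)^{-n-\alpha}$ have one with $\beta=1/\alpha$~\cite{Bobkov}. The corollary thus covers heavy tails with $\alpha>2$.

\section{Examples}\label{sec:ex}
We give two linear examples that test the estimates, and then some nonlinear problems.

\subsection{A Case of Equality}\label{sec:gauss}
Let $\G=\A$, let $D$ be KL, and let $\theta$ be an eigenvector of $\A\A^\top$ for its least eigenvalue $\sigma^2>0$. Take $\rho_y^*=\mathcal N(0,\Id)$ and $\rho_y^0=\mathcal N(\theta,\Id)$. The flow is a translation with velocity $-e^{-\sigma^2t}\A^\top\theta$, so $\ell_0=|\theta|/\sigma$.

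Let $\mathsf N$ be the standard normal distribution function. The Gaussian isoperimetric profile is $\cI=\mathsf N'\circ\mathsf N^{-1}$, and $\cL_0(\mathsf N(x))=\mathsf N(x+|\theta|)$. The right-hand side of~\eqref{eq:sharp} is therefore
\[
\frac1\sigma\int_\R\big(\mathsf N(x+|\theta|)-\mathsf N(x)\big)\rd x=\frac{|\theta|}\sigma .
\]

\subsection{A Convergent Flow of Infinite Length}\label{sec:infinite}
Let $\A=[1,0]$. With a smooth bump $\psi\ge0$ supported in $(0,1)$, take
\[
\pi(y)\propto e^{-y^4}+\sum_{k\ge1}e^{-9k^2}\psi(y-2k).
\]
This density has sub-Gaussian tails. Let $g_k$ equal $1$ on $[2k,2k+1]$, vanish outside $[2k-1,2k+2]$, and be affine in between. Then $V_k=\Var_\pi g_k$ and $d_k=\int|g_k'|^2\pi$ satisfy $V_k^2/d_k\to\infty$.

Let $\mathsf P_t$ be the symmetric Markov semigroup of~\eqref{eq:data} on $L^2(\pi)$. The spectral theorem gives $\|\mathsf P_tg_k-g_k\|^2\le td_k$. At $t=V_k/(4d_k)$ we thus have $t\Var_\pi\mathsf P_tg_k\ge V_k^2/(16d_k)$. By the uniform boundedness principle, some bounded continuous $g$ has $\sup_tt\Var_\pi\mathsf P_tg=\infty$. Choose $h_0=1+\eps(\mathsf P_1g-\int g\pi)$, with $\eps>0$ so small that $\frac12\le h_0\le\frac32$.

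The function $d(t)=\int|h_t'|^2\pi$ is nonincreasing, and $\Var_\pi h_t=2\int_t^\infty d$. If $\sqrt d$ were integrable, we would have $d(t)\le C/t^2$, and $t\Var_\pi h_t$ would be bounded. So $\sqrt d$ is not integrable. The $W_2$ speed of $\rho_y$ is $(\int|h_t'|^2h_t^{-1}\pi)^{1/2}\ge\sqrt{2d(t)/3}$. Hence both $\rho_y$ and $\rho_u$ have infinite $W_2$ length, although Theorems~\ref{thm:main} and~\ref{thm:lin} apply.

\subsection{Inverse Problem Examples}
The one-dimensional elliptic problem tested in~\cite{LWY} has the forward map
\[
\G(u)=\big(\tfrac14u_2+\tfrac3{32}e^{-u_1},\ \tfrac34u_2+\tfrac3{32}e^{-u_1}\big).
\]
It is a diffeomorphism onto a half-plane, and its Jacobian has neither a uniform upper bound nor a uniform lower bound. For independent $u_1$ Gaussian and $u_2$ uniform on $[0,2]$, Assumption~\ref{as} holds on the connected set $\cO=\{3y_1>y_2,\ 0<y_2-y_1<1\}$. The flow therefore converges to the true parameter distribution.

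Under-determined examples with critical points include the squared Fourier magnitudes of a vector in $\mathbb C^n$, and the Gram matrix $u^\top u$ of a tall matrix $u$. Both maps are proper. If the data density is carried by the open orthant, respectively the positive definite cone, and is continuous and positive there, then $\cO$ is connected and the limit fits the data exactly.

Connectedness cannot be dropped from this last conclusion. If $\G=\mathrm{id}$ and $\pi$ is uniform on two separated intervals, every $h_0$ that is constant on each interval gives a stationary weak solution.

\section{Conclusion and Discussions}\label{sec:conclude}
The equilibrium assumed in~\cite{LWY} exists under purely local conditions on the forward map and the data. The Gini index of the density ratio pays linearly for all motion over a compact set of regular values, and the mass lying elsewhere stays uniformly small.

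Some questions remain. For general nonlinear $\G$, we have not shown that weak solutions of~\eqref{eq:GF} exist or are unique, nor that minimizing movements have the velocity~\eqref{eq:v}. The convergence proof needs none of these facts. It would also be useful to relax the bound on $h_0$ in Definition~\ref{def:mm} to a finite misfit, and to treat the finite particle method of~\cite{LWY}.

\appendix
\section{Proof of Proposition~\ref{prop:structure} for Minimizing Movements}\label{app}
Glue the optimal couplings to obtain random variables $U^k\sim\rho^k$. Put
\[
Y^k=\G(U^k)\sim h^k\pi,\qquad V^k=\frac{U^k-U^{k-1}}\tau,\qquad S^k(y)=h^k(y)\,\E\big[|V^k|\,\big|\,Y^k=y\big].
\]
Define $J^k$ like $S^k$, with $\nabla\G(U^k)V^k$ in place of $|V^k|$. By~\eqref{eq:energy}, $\sum_k\tau\E|V^k|^2\le2E(\rho_u^0)$. Below, $N$ is a ball with $\overline N\subset\cO$, and $\lambda,\Lambda$ are the constants of Assumption~\ref{as} for $\overline N$.

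\medskip\noindent\emph{Step 1: optimality.} We claim that if $Z$ is a random vector and $\G(Z)$ has a density $g$ with respect to $\pi$, then almost surely
\begin{equation}\label{eq:opt}
\log h^k(Y^k)+\frac{|U^k-U^{k-1}|^2}{2\tau}\le\log h^k(\G(Z))+\frac{|Z-U^{k-1}|^2}{2\tau}.
\end{equation}
Suppose that this fails on an event $\Gamma$ of positive probability. Shrinking $\Gamma$, we may assume that $U^k$, $U^{k-1}$, $Z$, $\log h^k(Y^k)$, $h^k(\G(Z))$ and $g(\G(Z))$ are bounded on it. The laws of $Y^k$ and $\G(Z)$ restricted to $\Gamma$ then have bounded densities $g_0$ and $g_1$ with respect to $\pi$.

On $\Gamma$, replace $U^k$ by $Z$ with independent probability $\eps$. The density ratio becomes $h^k+\eps(g_1-g_0)$. By convexity and monotone convergence, the derivative at $\eps=0^+$ of the misfit plus the cost of the new coupling is the expectation over $\Gamma$ of the right side of~\eqref{eq:opt} minus the left side. This lies in $[-\infty,0)$, contradicting minimality.

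\medskip\noindent\emph{Step 2: discrete bounds.} Taking $Z=U^{k-1}$ gives
\begin{equation}\label{eq:down}
h^k(Y^{k-1})\ge h^k(Y^k)\big(1+\tfrac\tau2|V^k|^2\big).
\end{equation}
Suppose $h^{k-1}\le M$, and let $H=\{h^k>M\}$. Then $\int_Hh^k\pi=\Prob(Y^k\in H)\le\Prob(Y^{k-1}\in H)\le M\pi(H)$, so $\pi(H)=0$. Thus $h^k\le M$ for all $k$; see~\cite{JKT} for related comparison principles. In particular, $\int(S^k)^2\pi\le M\,\E|V^k|^2$.

Now fix $e\in\R^n$. When $Y^k$ and $Y^k+e$ lie in $N$, let $Z=z(1)$, where $\dot z=\nabla\G(z)^\dagger e$ and $z(0)=U^k$. Then $\G(Z)=Y^k+e$ and $|Z-U^k|\le|e|/\sqrt\lambda$. Otherwise let $Z=U^k$. Apply~\eqref{eq:opt}, use $1-\exp(-x)\le x$, and condition on $Y^k$. For almost every $y$ with $y,y+e\in N$, this gives
\[
h^k(y)-h^k(y+e)\le\frac{|e|}{\sqrt\lambda}S^k(y)+\frac{M|e|^2}{2\lambda\tau};
\]
the inequality is trivial where $h^k(y)=0$. Using both $e$ and $-e$ bounds the difference quotients in $L^2$. Hence $h^k\in H^1(N)$ and $\sqrt\lambda\,|\nabla h^k|\le S^k$ on $N$.

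\medskip\noindent\emph{Step 3: passage to the limit.} A superscript $\tau$ denotes piecewise constant interpolation in time. The laws of $U^\tau_t$ are tight on bounded time intervals, and $V^\tau$ is bounded in $L^2$. Along a subsequence, the measures $\E[V^\tau_t\delta_{U^\tau_t}]\,\rd t$ therefore converge narrowly on such intervals to $v\rho_u\,\rd t$, with $v\in L^2$. We may also assume that $S^\tau\rightharpoonup\bar S$ in $L^2(\rd t\otimes\pi)$.

If $\varphi\in C^1(\R^m)$ has a bounded gradient, then
\begin{equation}\label{eq:taylor}
\sum_{k\tau\le T}\E\big|\varphi(U^k)-\varphi(U^{k-1})-\tau\nabla\varphi(U^k)\cdot V^k\big|\to0 .
\end{equation}
Indeed, by tightness and $\E|U^k-U^{k-1}|^2\le C\tau$, the oscillation of $\nabla\varphi$ on the segment $[U^{k-1},U^k]$ tends to $0$ in $L^2$, uniformly in $k$. Cauchy--Schwarz then gives~\eqref{eq:taylor}, and~\eqref{eq:CE} follows.

If $W\in C_c^1(\G^{-1}(\cO);\R^m)$ and $\nabla\G\,W=0$, the flow of $W$ preserves $E$. Minimality gives $\E[W(U^k)\cdot V^k]=0$. We pass to the limit, taking for $W$ the projection of an arbitrary test field onto $\ker\nabla\G$. This shows that $v$ lies in the row space of $\nabla\G$.

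For every $t$, narrow convergence and $h^\tau\le M$ give $h^\tau_t\rightharpoonup h_t\le M$ in $L^2(\pi)$. Hence $h^\tau\to h$ in $L^2(0,T;H^{-1}(N))$ by dominated convergence. Step 2 bounds $h^\tau$ in $L^2(0,T;H^1(N))$, so Ehrling's lemma gives convergence in $L^2((0,T)\times N)$. Since $h^\tau\le M$, a further subsequence satisfies $h^\tau_t\to h_t$ in $L^2(\pi)$ for almost every $t$.

On $N$ we have $|J^\tau|\le\sqrt\Lambda\,S^\tau$. Testing against the bounded continuous fields $\varphi(t,\G(u))\nabla\G(u)$, with $\varphi\in C_c((0,\infty)\times\cO)$, shows that $J^\tau\rightharpoonup J$ locally in $L^2$. By lower semicontinuity,
\begin{equation}\label{eq:limbounds}
\sqrt\lambda\,|\nabla h|\le\bar S,\qquad S\le\bar S,\qquad|J|\le\sqrt\Lambda\,\bar S\qquad\text{on }(0,\infty)\times N .
\end{equation}
In particular, the chain rule~\eqref{eq:chain} is available.

\medskip\noindent\emph{Step 4: local dissipation.} Let $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$, and let $\omega$ be one of $\chi$, $1-\chi$ and $1$. For an entropy $\eta$, put $\Delta_k=\eta'(h^k(Y^{k-1}))-\eta'(h^k(Y^k))$, which is nonnegative by~\eqref{eq:down}. Convexity gives
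\begin{equation}\label{eq:discrete}
\begin{aligned}
\int\omega\big[\eta(h^k)-\eta(h^{k-1})\big]\pi&\le\int\omega\,\eta'(h^k)(h^k-h^{k-1})\,\pi\\
&=\E\big[\eta'(h^k(Y^k))\big(\omega(Y^k)-\omega(Y^{k-1})\big)\big]-\E\big[\omega(Y^{k-1})\Delta_k\big].
\end{aligned}
\end{equation}
We sum between two times $s<t$ at which $h^\tau$ converges strongly. By~\eqref{eq:taylor} for $\omega\circ\G$, the strong convergence of $h^\tau$ and the weak convergence of $J^\tau$, the sum of the first expectations tends to $\int_s^t\int\eta'(h)J\cdot\nabla\omega\,\pi$.

First take $\omega=1-\chi$, drop the last term, and add~\eqref{eq:chain}. The terms in $\nabla\chi$ cancel, and we obtain
\begin{equation}\label{eq:almost}
\Big[\int\eta(h)\pi\Big]_s^t\le\int_s^t\!\!\int\chi\,\eta''(h)\,J\cdot\nabla h\,\pi .
\end{equation}

Next let $\eta(r)=r^2/2$ on $[0,M]$, so that $\Delta_k\le M$. With $\omega=1$, \eqref{eq:discrete} gives $\sum_k\E\Delta_k\le M^2/2$. Since $\chi\circ\G$ is Lipschitz, Cauchy--Schwarz and~\eqref{eq:energy} give
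\[
\sum_k\E\big[|\chi(Y^k)-\chi(Y^{k-1})|\,\Delta_k\big]=O(\sqrt\tau).
\]
Moreover, $\E[\chi(Y^k)\Delta_k]\ge\frac\tau2\int\chi(S^k)^2\pi$ by~\eqref{eq:down} and Jensen's inequality. Taking $\omega=\chi$, we get in the limit
\[
\Big[\int\chi\frac{h^2}2\,\pi\Big]_s^t+\frac12\int_s^t\!\!\int\chi\,\bar S^2\pi\le\int_s^t\!\!\int h\,J\cdot\nabla\chi\,\pi .
\]
Subtract~\eqref{eq:chain}. As $\chi$ and almost all $s,t$ are arbitrary, it follows that
\begin{equation}\label{eq:angle}
\bar S^2\le-2\,J\cdot\nabla h\qquad\text{a.e.}
\end{equation}

\medskip\noindent\emph{Step 5: the diffusion matrix.} Write $\xi=\nabla h$ and $d=-J\cdot\xi$. By~\eqref{eq:limbounds} and~\eqref{eq:angle}, on $N$ we have
\[
S\le\bar S\le2\sqrt\Lambda\,|\xi|,\qquad d\ge\tfrac\lambda2|\xi|^2,\qquad|J|^2\le2\Lambda d .
\]
Where $\xi=0$, we have $J=0$ and set $\B=\Id$. Elsewhere we use the BFGS formula
\[
\B=\Id-\frac{\xi\xi^\top}{|\xi|^2}+\frac{JJ^\top}d .
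\]
This matrix is positive semidefinite and satisfies $\B\xi=-J$. Its trace is at most $n-1+2\Lambda$, and its determinant is $d/|\xi|^2\ge\lambda/2$. Covering $K$ by finitely many balls proves~\eqref{eq:ell}, and~\eqref{eq:flux} becomes~\eqref{eq:data}. Letting $\chi\uparrow\mathbf 1_\cO$ in~\eqref{eq:almost} gives~\eqref{eq:ent} for almost all $s<t$, and then for all $s<t$ by continuity in $L^1(\pi)$. \qed

\end{document}
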